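# The Shape of Confidence Sets for Counterfactual Quantiles under a Multiplicative IV Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multiplicative instrumental variable (MIV) model, a confidence set for a counterfactual quantile can be obtained by inverting a test based on the efficient influence function. We ask how many connected components this set has. With a fixed, relevant instrument, one might expect a single interval in large samples. We show that the number of components instead has a limit law, which is nondegenerate except in a boundary case, and we compute its mean. For $d\ge2$ quantiles, the joint confidence region has at least a constant multiple of $n^{(d-1)/2}$ components. We also determine the cost of reporting an interval. Averaged over confidence levels, filling the gaps adds an explicit coverage term of order $n^{-1/2}$. A rearranged interval has exactly the length of the original set and no such term.

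## 1 Introduction

Test inversion is a standard way to construct confidence sets in instrumental variable (IV) models. When the moment equation is linear in a scalar parameter, the set solves a quadratic inequality, and it is a bounded interval once the first stage is significant. A confidence set in several pieces is therefore easily read as a sign of a weak instrument.

For quantiles this reading is wrong. Consider a balanced trial in which encouragement raises treatment uptake from 20% to 40%, and suppose there is no confounding. In the large-sample limit derived below, the confidence set for the counterfactual median is an interval with probability $1/16$, and it has seven components on average.

In this work, we study the confidence sets proposed by Lee et al. (2025) for the MIV model of Liu et al. (2025). Remark 1 of Lee et al. cautions that their set need not be an interval, so their grid algorithm, which reports one, may approximate it poorly. We determine how the set breaks up, where the gaps lie, and what filling them does to coverage.

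### 1.1 Notations

We write $|E|$ for the Lebesgue measure of a set $E$, $\phi$ for the standard normal density, and $z_\alpha$ for the standard normal $(1-\alpha)$-quantile. The norm $\|\cdot\|_2$ is that of $L^2(P)$, and $d_{TV}$ is the total variation distance between the laws of two random variables. A measure is *lattice* if it is supported on $s\mathbb Z$ for some $s>0$. The constant $C$ may change from line to line.

### 1.2 Problem setup

We observe $n$ independent copies of $O=(X,Z,A,Y)$, with covariates $X$, binary instrument $Z$, binary treatment $A$ and outcome $Y$. Put $V=(X,Z,A)$. With $U$ an unmeasured confounder, the MIV model assumes consistency, $(A,Z)\perp Y^{a=0}\mid X,U$, $U\perp Z\mid X$, and
$$\mathbb P\{A=1\mid Z,U,X\}=g_1(Z,X)\,g_2(U,X).$$

Define
$$\pi_z(X)=\mathbb P\{Z=z\mid X\},\quad \lambda_z(X)=\mathbb P\{A=1\mid Z=z,X\},\quad \rho(X)=\mathbb P\{A=1\mid X\},$$
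and suppose that $0<\pi_z<1$ and $\delta^A=\lambda_1-\lambda_0\ne0$. The proof of Theorem 1 of Lee et al. (2025) gives
$$\mathbb P\{Y\le y,A=0\mid Z=0,X\}-\mathbb P\{Y\le y,A=0\mid Z=1,X\}=\delta^A(X)\,\mathbb P\{Y^{a=0}\le y\mid A=1,X\}.\tag{1}$$

Let $F^*$ be the cdf of $Y^{a=0}$ given $A=1$. The target is its $q$-quantile $\beta^*$, an interior point of a compact interval $\mathcal B=[\beta_L,\beta_U]$. Set
$$M(y,\beta)=1\{y\le\beta\}-q,\qquad \mu_z(\beta,X)=\mathbb E[M(Y,\beta)(1-A)\mid Z=z,X],\qquad \delta=\frac{\mu_1-\mu_0}{\delta^A}.$$
Up to sign, the uncentered efficient influence function of Lee et al. is
$$\psi(O,\beta)=\omega(Z,X)\big\{M(Y,\beta)(1-A)-\mu_Z-\delta\,(A-\lambda_Z)\big\}-\delta A,\qquad \omega(z,X)=\frac{\rho(X)}{\delta^A(X)}\,\frac{1-2z}{\pi_z(X)}.$$

Put $W=(1-A)\omega(Z,X)$, and collect in $b$ the terms that do not involve $Y$. Then (1) gives
$$\psi=W1\{Y\le\beta\}+b(V,\beta),\qquad \mathbb E[W1\{Y\le\beta\}]=\mathbb P\{A=1\}F^*(\beta),\qquad \mathbb E\,b(V,\beta)=-q\,\mathbb P\{A=1\}.\tag{2}$$

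We study the data-splitting procedure. The nuisance functions are fitted on an independent sample, on which we condition, giving $\hat\psi=\hat W1\{Y\le\beta\}+\hat b(V,\beta)$. Define
$$H(\beta)=\sum_{i=1}^n\hat\psi(O_i,\beta),\qquad S(\beta)^2=\sum_{i=1}^n\hat\psi(O_i,\beta)^2,\qquad T=H/S.$$
The confidence set is
$$\widehat C_\alpha=\{\beta\in\mathcal B:|H(\beta)|\le z_{\alpha/2}S(\beta)\},$$
and $K_n(\alpha)$ denotes its number of connected components. Using the centered sample variance would change the critical value by $O(1/n)$, which does not affect the arguments.

**Assumption 1.** For some constant $B$, the following hold.

1. In a fixed neighborhood of $\beta^*$, the outcome of an untreated unit has a conditional density $f(y\mid V)$ that is continuous in $y$. It satisfies $f\le B\min(F,1-F)$, where $F$ is the conditional cdf. Also, $\gamma:=\mathbb P\{A=1\}(F^*)'(\beta^*)>0$.
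2. The functions $\hat W$, $\hat b$, $\partial_\beta\hat b$ and $\partial_\beta^2\hat b$ are bounded by $B$ in absolute value.
3. $\|\hat W-W\|_2\to0$, $\|\hat b(\cdot,\beta)-b(\cdot,\beta)\|_2\to0$ for each $\beta$, and $\sqrt n\,\mathbb E\hat\psi(O,\beta^*)\to0$.

Condition 3 is the usual consistency and remainder condition. Condition 2 makes the nuisance estimates smooth in $\beta$, so the gaps found below are not caused by a rough learner. Condition 1 implies $\sigma^2:=\mathbb E\psi(O,\beta^*)^2>0$.

### 1.3 Main contributions

**The number of components.** We derive the limit law of $K_n(\alpha)$ with covariates and estimated nuisance functions. The law does not depend on $\alpha$, and its mean is an explicit functional of the observed data distribution.

**The cost of reporting an interval.** We compute the second-order coverage of the convex hull of $\widehat C_\alpha$ and show that rearrangement removes the excess.

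**Several quantiles.** We show that joint regions are disconnected with probability tending to one, with polynomially many components.

### 1.4 Related work

The geometry of Anderson–Rubin sets for linear moments is described by Dufour and Taamouti (2005). Smucler et al. (2025) treat the influence-function version for the local average treatment effect. For quantile moments, Chernozhukov et al. (2009) note that test inversion can give irregular regions.

It is well known that IV estimates of a cdf need not be monotone (Imbens and Rubin, 1997; Frölich and Melly, 2013). Rearrangement (Chernozhukov et al., 2010) and isotonic projection (Westling et al., 2020) repair this without changing first-order behavior. A recent preprint on quantile effects under unmeasured confounding (arXiv:2612.12478) likewise shows that reporting the extreme accepted values preserves asymptotic coverage. These are first-order equivalences. To our knowledge, the component counts and the second-order comparison below are new. The rearrangement operation itself is that of Chernozhukov et al. (2010).

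Our proofs borrow a device from nonlinear renewal theory (Lai and Siegmund, 1977): stop a process shortly before a slowly moving boundary, and then treat the boundary as fixed. Disconnected confidence sets driven by random walks also arise in change-point problems (Siegmund, 1988), where the parameter is not regular.

## 2 Main results

Section 2.1 introduces the limiting process, and Section 2.2 counts components. Section 2.3 compares two ways of reporting an interval. Section 2.4 treats several quantiles. Proofs are in the Appendix.

### 2.1 A signed jump process

As $\beta$ passes the outcome of an untreated unit, $H$ jumps by that unit's weight. Given $X$, the two instrument arms have weights of opposite sign. Thus $H$ increases on the scale $n^{-1/2}$ but oscillates on the scale $n^{-1}$.

Let $f_z(y\mid X)$ be the density of $\mathbb P\{Y\in dy,A=0\mid Z=z,X\}$. The intensity of jumps near $\beta^*$ is
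$$\Lambda(dw)=\sum_{z=0,1}\mathbb E\big[\pi_z(X)f_z(\beta^*\mid X)\,1\{\omega(z,X)\in dw\}\big].$$
Let $\Pi$ be the compound Poisson process with jump intensity $\Lambda$. By (2), $\mathbb E\Pi(t)=\gamma t$. We use four random variables:

- $I=-\inf_{t\ge0}\Pi(t)$, the largest fall below the starting point.
- $\Pi_+$, the first strictly positive value of $\Pi$.
- $\Omega$, the stationary overshoot, which is independent of $\Pi$ and has density $\mathbb P\{\Pi_+>u\}/\mathbb E\Pi_+$ on $u>0$.
- $N$, the number of components of $\{t\ge0:\Omega+\Pi(t)\ge0\}$.

The key observed-data quantity is
$$\kappa=\frac1\gamma\,\mathbb E\left[\frac{\rho(X)}{|\delta^A(X)|}\,\min_{z}f_z(\beta^*\mid X)\right].\tag{3}$$
The minimum is the outcome density of units that stay untreated under the more encouraging instrument value. Hence $\kappa=0$ only when such units are absent at the target quantile.

### 2.2 The number of components

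**Theorem 1.** *Suppose Assumption 1 holds. Let $K=N+N'-1$, where $N'$ is an independent copy of $N$.*

1. *If $\Lambda$ is not lattice, then $d_{TV}(K_n(\alpha),K)\to0$ for every $\alpha\in(0,1)$.*
2. *For any $\Lambda$, we have $\int_0^1d_{TV}(K_n(\alpha),K)\,d\alpha\to0$.*
3. *For any $\Lambda$ and every $\alpha$, all gaps of $\widehat C_\alpha$ lie within $O_P(1/n)$ of its two ends.*

In the lattice case, part 2 gives convergence outside a set of levels whose measure tends to zero.

**Theorem 2.** *The limit satisfies*
$$\mathbb EK=1+2\kappa,\qquad \mathbb P\{K=1\}=\mathbb P\{I\le\Omega\}^2.$$
*In particular, $\mathbb P\{K=1\}=1$ if and only if $\kappa=0$. If $|\omega(Z,X)|$ equals a constant $s$, then*
$$\mathbb P\{K=k\}=\frac{k\,\kappa^{k-1}}{(1+\kappa)^{k+1}}\quad(k\ge1),\qquad \mathbb EI=s\kappa.\tag{4}$$

The weight has constant absolute value when $\pi_1=1/2$ and the risk ratio $\lambda_1/\lambda_0$ does not depend on $X$.

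Part 3 of Theorem 1 also shows when the gaps go unseen.

**Corollary 1.** *Under Assumption 1, each of the following holds with probability tending to one.*

1. *On a grid of spacing $\eta_n$, with $n\eta_n\to\infty$ and $\sqrt n\,\eta_n\to0$, the accepted grid points are consecutive. The extreme ones lie within $2\eta_n$ of the ends of $\widehat C_\alpha$.*
2. *If $\widehat D$ is a random interval with $n|\widehat D|\to\infty$ in probability, then $\{\beta-t:\beta\in\widehat C_\alpha,\ t\in\widehat D\}$ is an interval.*

Part 1 justifies the grid algorithm of Lee et al. to first order. Part 2 covers their confidence set for the quantile treatment effect on the treated, which is a difference set of this form.

### 2.3 Reporting an interval

Reporting the smallest and largest accepted values gives the convex hull $\widehat C^{\rm hull}_\alpha$. An alternative is to sort $T$ into increasing order before inverting the test. With $c=z_{\alpha/2}$, this gives
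$$\widehat C^{\rm re}_\alpha=\Big[\beta_L+\big|\{\beta:T(\beta)<-c\}\big|,\ \ \beta_U-\big|\{\beta:T(\beta)>c\}\big|\Big].$$
This interval has no tuning parameter, and $|\widehat C^{\rm re}_\alpha|=|\widehat C_\alpha|$ exactly. On a grid, it is computed by counting the rejections of each sign.

**Theorem 3.** *Suppose Assumption 1 holds, and let $w$ be continuous with compact support in $(0,1)$. Then*
$$\sqrt n\int w(\alpha)\Big(\mathbb P\{\beta^*\in\widehat C^{\rm hull}_\alpha\}-\mathbb P\{\beta^*\in\widehat C_\alpha\}\Big)d\alpha\ \longrightarrow\ \frac{2\,\mathbb EI}{\sigma}\int w(\alpha)\,\phi(z_{\alpha/2})\,d\alpha,$$
$$\sqrt n\int w(\alpha)\Big(\mathbb P\{\beta^*\in\widehat C^{\rm re}_\alpha\}-\mathbb P\{\beta^*\in\widehat C_\alpha\}\Big)d\alpha\ \longrightarrow\ 0.$$

The constant $\mathbb EI$ is positive exactly when $\kappa>0$. The theorem compares each interval with the test it comes from. It therefore needs no stronger nuisance rates, even though the test's own size error may exceed $n^{-1/2}$.

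### 2.4 Extension: joint inference on several quantiles

Let $\beta_1^*<\dots<\beta_d^*$ be $d$ quantiles, with constants $\gamma_j$ and $\kappa_j$. Stack their scores into a vector $\hat\psi$, and put $H=\sum_i\hat\psi(O_i,\beta)$ and $\hat\Sigma=n^{-1}\sum_i\hat\psi\hat\psi^\top$. The joint region of Lee et al. is
$$\widehat C=\{\beta\in\mathcal B^d:H^\top\hat\Sigma^{-1}H\le nc^2\},$$
where $c^2$ is the $(1-\alpha)$-quantile of $\chi_d^2$. If $\hat\Sigma$ is singular, we read the condition as $HH^\top\preceq nc^2\hat\Sigma$.

Let $K_n^\circ$ count the components of $\widehat C$ that contain a point whose coordinates are all observed untreated outcomes. The total number of components is at least $K_n^\circ$.

**Theorem 4.** *Let $d\ge2$. Suppose each quantile satisfies Assumption 1 and every $\kappa_j>0$. For every $\alpha\in(0,1)$, there are constants $C_1,C_2>0$ such that, with probability tending to one,*
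$$C_1\,n^{(d-1)/2}\le K_n^\circ\le C_2\,n^{(d-1)/2}\log n.$$

For example, the joint region for the two quartiles has at least a constant multiple of $\sqrt n$ components. No lattice condition is needed.

## 3 Illustration

Take the median in a balanced design without covariates or confounding, and let $\lambda_0=0.2$. Then $\kappa=(1-\lambda_1)/(\lambda_1-\lambda_0)$ and $\sigma^2=s^2\,\mathbb P\{A=0\}/4$. The table evaluates (4) and the coefficient in Theorem 3. This design is lattice, so the entries are limits in the sense of Theorem 1(2) and Theorem 3.

| $\lambda_1$ | $\kappa$ | Probability of an interval | Mean number of components | Excess coverage of the hull near $\alpha=0.05$ |
|---|---|---|---|---|
| 0.8 | 1/3 | 9/16 | 5/3 | $0.11/\sqrt n$ |
| 0.6 | 1 | 1/4 | 3 | $0.30/\sqrt n$ |
| 0.4 | 3 | 1/16 | 7 | $0.84/\sqrt n$ |
| 0.3 | 7 | 1/64 | 15 | $1.89/\sqrt n$ |

## 4 Discussion

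Gaps near the ends of a quantile confidence set are a consequence of signed weights. They occur under a correct model with a strong instrument, and they persist as the sample grows. The proofs of Theorems 1, 3 and 4 use the MIV model only through the structure in (2). They therefore also apply to complier quantiles, where $\omega=(1-2z)/\pi_z$.

The results assume data splitting and nuisance estimates that are smooth in $\beta$. We have not treated cross-fitting, instruments that weaken with $n$, or a version of Theorem 3 at a single level. We expect that the logarithm in Theorem 4 can be removed, but have not proved this.

## A Proofs

### A.1 Two lemmas

Put $J(\beta)=\sum_i\hat W_i1\{Y_i\le\beta\}$ and $G_c=H+cS$. For $\beta\le\beta'$, let
$$\ell(\beta,\beta')=\ell(\beta',\beta)=n(\beta'-\beta)+\#\{i:A_i=0,\ \beta<Y_i\le\beta'\}.$$
Let $r(y\mid V)=f/(1-F)$ be the conditional hazard, with $r=0$ for treated units and $0/0=0$. Near $\beta^*$ it is continuous and bounded by $B$. Define
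$$\Lambda_n^{\beta,\beta'}(dw)=n^{-1}\sum_i1\{Y_i>\beta\}\,r(\beta'\mid V_i)\,1\{\hat W_i\in dw\}.$$

**Lemma 1.** *There are a closed interval $\mathcal N$ centered at $\beta^*$, a sequence $\epsilon_n\to0$, and events $\mathcal E_n$ with $\mathbb P(\mathcal E_n^c)=o(1/n)$, on which the following hold for large $n$.*

*(a) Uniformly on $\mathcal B$, $|H/n-\mathbb P\{A=1\}(F^*-q)|\le\epsilon_n$ and $|S^2/n-\mathbb E\psi^2|\le\epsilon_n$. Also, $S\ge\sigma\sqrt n/2$ on $\mathcal N$.*

*(b) For $\beta,\beta'\in\mathcal N$ and $|c|\le\log n$,*
$$|G_c(\beta')-G_c(\beta)-J(\beta')+J(\beta)|\le\epsilon_n\,\ell(\beta,\beta').\tag{5}$$

*(c) For $\beta\in\mathcal N$, $\int w\,\Lambda_n^{\beta,\beta}(dw)\ge3\gamma/4$.*

*Moreover, $\Lambda_n^{\beta,\beta'}\to\Lambda$ weakly in probability, uniformly over $\beta,\beta'$ in any shrinking neighborhood of $\beta^*$. Finally, $H(\beta^*)=O_P(\sqrt n)$, and uniformly for bounded $t$,*
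$$H(\beta^*+t/\sqrt n)=H(\beta^*)+\gamma t\sqrt n+o_P(\sqrt n).\tag{6}$$

*Proof.* The functions $\hat\psi$, $\hat\psi^2$ and $\partial_\beta\hat b$ are built from the indicators $1\{Y\le\beta\}$ and bounded functions that are uniformly Lipschitz in $\beta$. Their bracketing numbers are therefore finite, uniformly in $n$. By Hoeffding's inequality, their sample means are uniformly within any fixed $\epsilon$ of their expectations, except with exponentially small probability. Letting $\epsilon$ decrease slowly and using Assumption 1(3) gives (a).

By (2), $\mathbb E\hat b(V,\beta)$ converges to a constant. Its second derivative is bounded, so its first derivative tends to zero uniformly. This proves (5) for $c=0$. For general $c$, note that $|S(\beta')^2-S(\beta)^2|\le4B^2\ell$. Hence $|S(\beta')-S(\beta)|\le C\ell/\sqrt n$ on $\mathcal N$, and (5) follows after enlarging $\epsilon_n$.

For $\beta,\beta'$ within $\epsilon$ of $\beta^*$, the quantity $1\{Y>\beta\}r(\beta'\mid V)$ differs from its value at $(\beta^*,\beta^*)$ by at most
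$$\sup_{|y-\beta^*|\le\epsilon}|r(y\mid V)-r(\beta^*\mid V)|+B\,1\{A=0,\ |Y-\beta^*|\le\epsilon\}.$$
The mean of this bound tends to zero with $\epsilon$. For bounded continuous $g$, we also have $\mathbb E[g(\hat W)1\{Y>\beta^*\}r(\beta^*\mid V)]\to\int g\,d\Lambda$. Hoeffding's inequality now gives the weak convergence, and gives (c) if $\mathcal N$ is small.

For (6), split $J$ according to the sign of the weights. The two resulting increments are monotone in $t$, with means $t\sqrt n\{\int w^\pm d\Lambda+o(1)\}$ and variances $O(\sqrt n)$. Combining this with (5) proves (6). Assumption 1(3) gives $H(\beta^*)=O_P(\sqrt n)$. ∎

We now treat $\beta$ as time. Let $\mathcal F_\beta$ be generated by all the $V_i$ and by the indicators $1\{A_i=0,Y_i\le y\}$ for $y\le\beta$. Both $H$ and $S$ are adapted to this filtration. All stopping times below are truncated to $\mathcal N$.

**Lemma 2.** *(a) Let $\tau_n$ be stopping times converging to $\beta^*$ in probability, and fix $L$. Given $\mathcal F_{\tau_n}$, consider the points $(n(Y_i-\tau_n),\hat W_i)$ of untreated units whose first coordinate lies in $(0,L]$. Their conditional law converges weakly, in probability, to the law of the jumps of $\Pi$ on $(0,L]$.*

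*(b) There are constants $\epsilon_0,\theta>0$ such that, for large $n$, every stopping time $\tau$ and every $x>0$,*
$$\mathbb P\big\{\mathcal E_n\text{ holds and }J(\beta)-J(\tau)<2\epsilon_0\ell(\tau,\beta)-x\text{ for some }\beta\in\mathcal N,\ \beta\ge\tau\big\}\le e^{-\theta x}.$$

On $\mathcal E_n$ and outside the event in (b), inequality (5) gives, for large $n$,
$$G_c(\beta)-G_c(\tau)\ge\epsilon_0\ell(\tau,\beta)-x\qquad(\beta\in\mathcal N,\ \beta\ge\tau,\ |c|\le\log n).\tag{7}$$

*Proof.* (a) By the strong Markov property, given $\mathcal F_{\tau_n}$, the untreated outcomes exceeding $\tau_n$ are independent with hazards $r(\cdot\mid V_i)$. Each falls in $(\tau_n,\tau_n+L/n]$ with probability at most $BL/n$. By Le Cam's Poisson approximation, the point process is within $B^2L^2/n$ in total variation of a Poisson process with the same intensity. This intensity is $\Lambda_n^{\tau_n,\tau_n+t/n}(dw)\,dt$ up to a factor $1+O(1/n)$, and Lemma 1 gives its limit.

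(b) Take $\epsilon_0=\gamma/\{8(B+1)\}$, and let
$$Q(t)=J(\tau+t/n)-J(\tau)-2\epsilon_0\ell(\tau,\tau+t/n).$$
Stop $Q$ when $\tau+t/n$ leaves $\mathcal N$ or the inequality in Lemma 1(c) first fails. Until then, $Q$ has bounded jumps, jump rate at most $B$, and drift at least $3\gamma/4-2\epsilon_0(B+1)=\gamma/2$. The drift of $e^{-\theta Q}$ is therefore at most $e^{-\theta Q}(-\theta\gamma/2+C\theta^2)$. For small $\theta$ it is a supermartingale, and the maximal inequality gives the claim. ∎

We also use standard renewal theory (Feller, 1971, Chapters XI and XII). Let $\xi$ have the normalized law $\Lambda/\Lambda(\mathbb R)$. It is bounded and has positive mean. Let $\mathcal U$ be the sum of all convolution powers of its law.

- If $\Lambda$ is not lattice, then $\mathcal U([x,x+h])\to h/\mathbb E\xi$ as $x\to\infty$, and the overshoot of $\Pi$ over $x$ converges in law to $\Omega$.
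- If $\Lambda$ has span $s$, then $\mathcal U(\{ks\})\to s/\mathbb E\xi$ as $k\to\infty$, and the first value of $\Pi$ in $[ks,\infty)$, minus $ks$, converges in law to $s\lfloor\Omega/s\rfloor$.

For $x>0$, let $N_x$ be the number of jumps of $\Pi$ from $(-\infty,x)$ to $[x,\infty)$. Given the first overshoot $u$, it is distributed as the number of components of $\{t:u+\Pi(t)\ge0\}$. This law is continuous in $u$ outside a countable set, and in the lattice case it depends only on $\lfloor u/s\rfloor$. In both cases,
$$d_{TV}(N_x,N)\to0\qquad(x\to\infty).\tag{8}$$

### A.2 Proof of Theorem 1 and Corollary 1

Let $c=z_{\alpha/2}$, so that $\widehat C_\alpha=\{G_c\ge0\}\cap\{G_{-c}\le0\}$.

*Step 1: localization.* Fix $x_0>B+2$, and define
$$\tau^\pm=\inf\{\beta:G_{\pm c}(\beta)\ge-x_0\},\qquad x_n^\pm=-G_{\pm c}(\tau^\pm),\qquad \Pi_n^\pm(t)=J(\tau^\pm+t/n)-J(\tau^\pm).$$
Since $S\le2B\sqrt n$, Lemma 1(a) shows that $\tau^\pm\to\beta^*$ in probability and that both $G_{\pm c}$ are positive to the right of $\mathcal N$. By (6),
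$$\sqrt n(\tau^--\tau^+)\to2c\sigma/\gamma\quad\text{in probability}.$$
Untreated outcomes in $\mathcal N$ have no ties. Hence (5) gives $x_n^\pm\in[x_0-B-1,x_0]$ with probability tending to one.

By (7), each $G_{\pm c}$ is positive from $\tau^\pm+L/n$ onward, except on an event whose limiting probability tends to zero as $L\to\infty$. Outside this event,
$$[\tau^++L/n,\ \tau^-]\subset\widehat C_\alpha\subset[\tau^+,\ \tau^-+L/n].\tag{9}$$
This proves part 3.

It also proves Corollary 1. Each end zone of length $L/n$ contains at most one grid point and is shorter than $\widehat D$, while the central interval is much longer than $\eta_n$. The same inclusions hold if the set is defined by a strict inequality.

*Step 2: reduction to crossings.* Fix $\epsilon\in(0,1)$. Let $\mathcal A_n$ be the event that $|\Pi_n^\pm(t)-x_n^\pm|\le\epsilon$ for some sign and some $t\le L$. By (5) and Lemma 2(a),
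$$G_{\pm c}(\tau^\pm+t/n)=\Pi_n^\pm(t)-x_n^\pm+o_P(1)\quad\text{uniformly on }[0,L].$$
Outside $\mathcal A_n$, the left side therefore has the sign of $\Pi_n^\pm-x_n^\pm$, with probability tending to one.

Outside the exceptional event of Step 1, both paths start negative and end positive. The number of accepted components in each end zone is then the number $N_n^\pm$ of upcrossings of $x_n^\pm$ by $\Pi_n^\pm$ on $[0,L]$. The central interval joins one component from each zone, so
$$K_n(\alpha)=N_n^++N_n^--1.$$

Apply Lemma 2(a) at $\tau^+$ and then at $\tau^-$. Every subsequence has a further subsequence along which $(x_n^+,\Pi_n^+,x_n^-,\Pi_n^-)$ converges in law to some $(x^+,\Pi^+,x^-,\Pi^-)$. Both limit processes are copies of $\Pi$ on $[0,L]$. The process $\Pi^+$ is independent of $x^+$. The process $\Pi^-$ is independent of the other three variables, because $\tau^++L/n<\tau^-$ with probability tending to one.

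Outside $\mathcal A_n$, small changes of the jumps and levels do not change the crossing counts. Using (8), we conclude that
$$\limsup_n\big\{d_{TV}(K_n(\alpha),K)-\mathbb P(\mathcal A_n)\big\}\le2\sup_{x\ge x_0-B-1}d_{TV}(N_x,N)+o_L(1),\tag{10}$$
where $o_L(1)\to0$ as $L\to\infty$ with $x_0$ fixed.

*Step 3: near misses.* If $\Lambda$ is not lattice, then
$$\limsup_n\mathbb P(\mathcal A_n)\le2\sup_{x\ge x_0-B-1}\mathcal U([x-\epsilon,x+\epsilon]).$$
The right side tends to $4\epsilon/\mathbb E\xi$ as $x_0\to\infty$. Letting $L\to\infty$, then $x_0\to\infty$, and then $\epsilon\to0$ proves part 1.

For part 2, note that $G_c\le2cS\le4cB\sqrt n$ on $\widehat C_\alpha$. Applying (7) at $\tau^+$ with $x=\sqrt n$ shows that, with probability tending to one,
$$\#\{i:A_i=0,\ Y_i\in\widehat C_\alpha\}\le C\sqrt n.\tag{11}$$

Now let $c$ range over $[c_1,c_2]\subset(0,\infty)$. Up to an event of vanishing probability, $\mathcal A_n$ implies that some untreated outcome $Y_i\in\mathcal N$ has $|G_{\pm c}(Y_i)|\le2\epsilon$. In that case
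$$\big||T(Y_i)|-c\big|\le4\epsilon/(\sigma\sqrt n).$$
By (11) with critical value $c_2+1$, the values of $c$ for which such an outcome exists have total measure at most $C\epsilon$. Fubini's theorem gives $\limsup_n\int_{c_1}^{c_2}\mathbb P(\mathcal A_n)\,dc\le C\epsilon$. Integrating (10) and taking the same limits proves part 2, since $[c_1,c_2]$ is arbitrary. ∎

### A.3 Proof of Theorem 2

After each upcrossing, $\Pi$ never returns below the level with probability at least $\mathbb P\{I=0\}>0$. The variables $N_x$ thus have uniformly geometric tails. By (8) and the renewal theorem,
$$\mathbb EN=\lim_{x\to\infty}\int_{y<x}\mathbb P\{\xi\ge x-y\}\,\mathcal U(dy)=\frac{\mathbb E\xi^+}{\mathbb E\xi}=1+\frac1\gamma\int w^-\,d\Lambda.$$

By (1), $(f_0-f_1)/\delta^A\ge0$. The arm with negative weight is therefore the arm with the smaller density, which gives $\int w^-d\Lambda=\gamma\kappa$. Hence $\mathbb EK=1+2\kappa$. Since $K\ge1$, it equals one almost surely exactly when $\kappa=0$. The formula for $\mathbb P\{K=1\}$ follows because $N=1$ if and only if $I\le\Omega$.

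If $|\xi|=s$, the gambler's ruin formula shows that the walk ever falls one step below its current position with probability
$$p=\frac{\mathbb P\{\xi<0\}}{\mathbb P\{\xi>0\}}=\frac{\kappa}{1+\kappa}.$$
Thus $\mathbb P\{N=k\}=(1-p)p^{k-1}$ and $\mathbb P\{I\ge ks\}=p^k$. These give (4). ∎

### A.4 Proof of Theorem 3

Put $T_0=T(\beta^*)$. We work on $\mathcal E_n\cap\{|T_0|\le\log n\}$. Its complement has probability $o(1/n)$ by Hoeffding's inequality.

*Step 1: integrated noncoverage.* Changing variables to $c=z_{\alpha/2}$ turns $w(\alpha)\,d\alpha$ into $v(c)\,dc$, where $v$ is continuous with compact support in $(0,\infty)$. Let $\Psi(x)=\int_{-\infty}^xv$. The integrated noncoverage indicator of $\widehat C_\alpha$ is
$$\Psi(T_0)+\Psi(-T_0).$$

For large $n$ and $c$ in the support of $v$, we have $T<-c$ to the left of $\mathcal N$ and $T>c$ to its right. Inside $\mathcal N$, the jumps of $G_{\pm c}$ are at most $B+1<2cS$, so $T$ cannot jump across $[-c,c]$. The integrated noncoverage indicator of the hull is therefore
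$$\Psi(T_{\inf})+\Psi(-T_{\sup}),\qquad T_{\inf}=\inf_{\beta\ge\beta^*}T,\qquad T_{\sup}=\sup_{\beta\le\beta^*}T.$$

For the rearranged interval it is $\Psi(T_1)+\Psi(-T_2)$. Here $T_1$ and $T_2$ are the infima of the sets where the nondecreasing function
$$x\mapsto|\{\beta>\beta^*:T(\beta)\le x\}|-|\{\beta<\beta^*:T(\beta)>x\}|$$
is nonnegative and positive, respectively. Both lie in $[T_{\inf},T_{\sup}]$, since $T$ is almost surely continuous at $\beta^*$.

*Step 2: the local limit.* For real $u$ and continuous, compactly supported $g$,
$$\mathbb E\exp\Big\{\frac{iu\hat\psi(O,\beta^*)}{\sqrt n}+i(1-A)g\big(n(Y-\beta^*),\hat W\big)\Big\}=1-\frac{u^2\sigma^2}{2n}+\frac1n\iint(e^{ig}-1)\,dt\,d\Lambda+o(1/n).$$
The cross term is $O(n^{-3/2})$, because the second exponent is nonzero with probability $O(1/n)$. Take $n$th powers, and use (5) with $c=-T_0$. This shows that $T_0$ and the process
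$$t\mapsto\sigma\sqrt n\,\{T(\beta^*+t/n)-T_0\}=\frac{\sigma\sqrt n\,G_{-T_0}(\beta^*+t/n)}{S(\beta^*+t/n)}$$
converge jointly on compact time intervals. The limits are a standard normal variable $\zeta$ and an independent two-sided version of $\Pi$.

Inequality (7) at $\tau=\beta^*$ controls large positive $t$. Its mirror image controls large negative $t$, since Assumption 1 also bounds the reversed hazard $f/F$. It follows that
$$\sigma\sqrt n\,(T_0-T_{\inf},\ T_{\sup}-T_0,\ T_1-T_0,\ T_2-T_0)\ \xrightarrow{D}\ (I,I',R,R),$$
jointly with $T_0$ and with a limit independent of $\zeta$. Here $I'$ is a copy of $I$, and $R$ is the point where
$$x\mapsto|\{t>0:\Pi(t)\le x\}|-|\{t<0:\Pi(t)>x\}|$$
changes sign.

This point is almost surely unique. Indeed, each of the countably many possible values of the function is a nontrivial signed sum of independent exponential holding times, and so is nonzero. Replacing $\Pi(t)$ by $-\Pi(-t)$ shows that $R$ is symmetric.

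*Step 3: expectations.* The same two inequalities give uniform exponential tails for $\sqrt n(T_{\sup}-T_{\inf})$. Since $\Psi'=v$ is bounded and continuous, we may expand $\Psi$ and pass to expectations.

The scaled coverage difference for the hull tends to
$$\sigma^{-1}\mathbb E[v(\zeta)I+v(-\zeta)I']=\frac{2\,\mathbb EI}{\sigma}\int v(c)\phi(c)\,dc.$$
For the rearranged interval, it tends to $\sigma^{-1}\mathbb E[\{v(-\zeta)-v(\zeta)\}R]=0$. ∎

### A.5 Proof of Theorem 4

Let $\Sigma=\mathbb E\psi\psi^\top$ at the true quantiles. It is positive definite. Indeed, given $V$, the variable $t^\top\psi$ is a step function of $Y$ with jump $-t_jW$ at $\beta_j^*$. If $t_j\ne0$, then $\gamma_j>0$ makes its conditional variance positive with positive probability.

Choose disjoint neighborhoods $\mathcal N_j$ as in Lemma 1. By the uniform law of large numbers used there, we may take them so small that $\hat\Sigma$ is uniformly positive definite on their product, with probability tending to one. The region $\widehat C$ lies in the product of the marginal sets with critical value $c$, and hence in $\prod_j\mathcal N_j$.

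On this product, put
$$D=(H^\top\hat\Sigma^{-1}H)^{1/2},\qquad a=\hat\Sigma^{-1}H/D,\qquad \ell=\sum_j\ell(\beta_j,\beta_j').$$
Between $\beta$ and $\beta'$, the matrix $\hat\Sigma$ changes by at most $C\ell/n$, so $|D(\beta')-D(\beta)|\le C\ell$. Suppose both values of $D$ lie in $[c\sqrt n/2,2c\sqrt n]$. Then (5), convexity of the norm and Taylor's theorem give, after enlarging $\epsilon_n$,
$$-\epsilon_n\ell\le D(\beta')-D(\beta)-\sum_ja_j(\beta)\{J(\beta_j')-J(\beta_j)\}\le\epsilon_n\ell+C\ell^2/\sqrt n.\tag{12}$$

**Lower bound.** We construct many disjoint boxes, each with an accepted interior point and a rejected boundary.

*Step 1: candidate boxes.* Let $u^\circ$ be the positive multiple of $\Sigma\mathbf 1$ on the ellipsoid $u^\top\Sigma^{-1}u=c^2$. Near $u^\circ$, every partial derivative of $(u^\top\Sigma^{-1}u)^{1/2}$ lies in a compact subinterval of $(a_0,2a_0)$, for some $a_0>0$. There the ellipsoid is a graph $u_d=g(u_1,\dots,u_{d-1})$, with $g$ strictly decreasing in each argument.

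Fix a small $\eta'>0$ and a much smaller $\eta>0$. For $j<d$, let $t_j$ be the first time that $H_j\ge u_j^\circ\sqrt n$. Let $t_d$ be the first time that $H_d\ge(u_d^\circ-\eta')\sqrt n$.

For each $k\in\{0,\dots,\lfloor\eta\sqrt n\rfloor\}^{d-1}$, consider the cells
$$[t_j+k_j/n,\ t_j+(k_j+1)/n],\qquad j<d.$$
Let $\beta^k_j$ be the leftmost minimizer of $J$ on the $j$th cell. Let $\tau_k$ be the first $\beta_d\ge t_d$ with $D(\beta^k,\beta_d)\ge c\sqrt n+1$. This is a stopping time, because $\beta_d$ is the largest coordinate. The $d$th cell is $[\tau_k,\tau_k+1/n]$, and box $k$ is the product of the $d$ cells.

By (6), uniformly in $k$,
$$H(\beta^k,\tau_k)/\sqrt n=(u^k,g(u^k))+o_P(1),\qquad u_j^k=u_j^\circ+\gamma_jk_j/\sqrt n.\tag{13}$$
Thus, with probability tending to one, every point $(\beta^k,\tau_k)$ has all $a_j\in(a_0,2a_0)$. Since the jumps of $D$ are bounded, it also has $D-c\sqrt n\in[1,C_0]$ for a constant $C_0$.

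*Step 2: a pattern that creates a component.* Choose $h_0>(C_0+1)/a_0$, then $h_1>h_0$, and then $h_2>2h_1$. Let $E_k$ be the event that:

- each of the $d$ cells contains at most $L$ untreated outcomes;
- on the $d$th cell, $J-J(\tau_k)$ has its minimum in $(-h_1,-h_0)$ and its final value above $h_0$;
- on each other cell, both endpoint values of $J$ exceed its minimum by more than $h_2$.

On $E_k$, apply (12) at $(\beta^k,\tau_k)$. Throughout the box $\ell$ is bounded, so the error is uniformly $o(1)$. The value of $D-c\sqrt n$ is then:

- at most $C_0-a_0h_0+o(1)<0$ where all coordinates minimize $J$;
- at least $1-o(1)>0$ on the two faces in direction $d$;
- at least $1+a_0h_2-2a_0h_1-o(1)>0$ on every other face.

The interior of the box therefore contains a component of $\widehat C$. The minimizers are untreated outcomes, so this component is counted by $K_n^\circ$. Distinct boxes have disjoint interiors, and hence $K_n^\circ\ge\sum_k1\{E_k\}$.

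*Step 3: frequency of the pattern.* Since $\kappa_j>0$ and $\gamma_j>0$, each limiting jump measure charges both signs. For large $h_1$ and $L$, the pattern thus has probability $p>0$ under $d$ independent limiting processes. Choose the thresholds so that $\pm h_0,\pm h_1,\pm h_2$ avoid the countably many atoms of sums of jumps. The pattern is then a continuity set.

Draw $k$ and $k'$ independently and uniformly, independently of the data. With probability tending to one, they differ in every coordinate. By (6), (13) and the strict monotonicity of $g$, also $n|\tau_k-\tau_{k'}|\to\infty$ in probability.

Apply Lemma 2(a) to the $2d$ cells in increasing order, using $\min(\tau_k,\tau_{k'})$ and $\max(\tau_k,\tau_{k'})$ for the last two. This gives $\mathbb P(E_k)\to p$ and $\mathbb P(E_k\cap E_{k'})\to p^2$. By Chebyshev's inequality, the fraction of indices for which $E_k$ occurs tends to $p$ in probability. The lower bound follows with $C_1=p\eta^{d-1}/2$.

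**Upper bound.** Call a point a *data point* if all its coordinates are untreated outcomes. Apply Lemma 2(b) at each ordered untreated outcome, with $x=2\theta^{-1}\log n$. With probability tending to one, all untreated outcomes $y<y'$ in the same $\mathcal N_j$ satisfy
$$J(y')-J(y)\ge2\epsilon_0\ell(y,y')-C\log n.\tag{14}$$
Their density is bounded below on $\mathcal N_j$, so consecutive outcomes are also at most $C\log n/n$ apart.

In each component counted by $K_n^\circ$, select a data point with the largest last coordinate. The segment from it to the next data point in direction $d$ must leave $\widehat C$. Every selected point therefore satisfies
$$c\sqrt n-C\log n\le D\le c\sqrt n.$$
The norm of $a$ is bounded above and away from zero. So, for a constant $a_*>0$, we can label each selected point with an index $j$ and a sign such that $\pm a_j\ge a_*$.

Suppose two selected points have the same label and differ only in coordinate $j$. Apply the left inequality of (12), starting from the lower point if the sign is positive and from the upper point otherwise. Together with (14), this gives
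$$(2a_*\epsilon_0-\epsilon_n)\,\ell\le C\log n.$$
Each line of data points in direction $j$ thus contains at most $C\log n$ selected points with index $j$. By (11), at most $Cn^{(d-1)/2}$ such lines meet $\widehat C$. This proves the upper bound. ∎
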